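# SUMS AND HOMOMORPHIC IMAGES OF SUBMODULAR FLOW POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Frank and Tardos asked for linear descriptions of the sum of two submodular flow polyhedra and of the homomorphic image of one. We determine how long these descriptions must be in the worst case. A submodular flow polyhedron in $\mathbb R^n$ has fewer than $3^n$ facets. We prove that the maximum number of facets is $n^{(2+o(1))n}$ for a sum of two of them and $n^{(1+o(1))n}$ for a homomorphic image. Both lower bounds are attained by polymatroid intersections. For full-dimensional homomorphic images we also find the exact maximum of a coefficient in a primitive facet normal. For full-dimensional sums this maximum is $2^{\Theta(n)}$.

**Contents**

I. Preliminaries: 1. Introduction. 2. Notation and tools.

II. The number of facets: 1. A polytope that sorts. 2. Sums. 3. Homomorphic images.

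III. The size of coefficients: 1. Upper bounds. 2. Examples.

## Chapter I. PRELIMINARIES

### 1. Introduction

Edmonds (1970) showed that the intersection of two integral polymatroids is an integral polytope. Edmonds and Giles (1977) placed this theorem and network flows in one model, that of submodular flows. All these polyhedra are described by inequalities with coefficients $0,\pm1$.

Frank and Tardos (1988), henceforth FT, studied the operations that preserve such classes. Generalized polymatroids are closed under sums. They are also closed under homomorphic images, which replace groups of coordinates by their totals. Submodular flow polyhedra are closed under faces, projections and the addition of a box, but not under homomorphic images. In Section V.5 of their paper, FT left open the linear description of a homomorphic image and of a sum $Q_1+Q_2$.

There is a brute-force answer. Each facet of $Q_1+Q_2$ is the sum of a face of $Q_1$ and a face of $Q_2$. In $\mathbb R^n$ each summand has at most $n^{(1+o(1))n}$ faces, so trying all pairs gives a description with at most $n^{(2+o(1))n}$ inequalities.

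Our main result, Theorem II.2.3, is that *the exponent 2 cannot be lowered*, even if each summand is the intersection of two integral polymatroids. Such a summand has at most $2^n+n$ facets. It follows that no general description of sums can use one inequality per subset, partition, chain or ordering of the ground set, or even one per face of a summand. For homomorphic images the corresponding exponent is 1 (Theorem II.3.1).

We also consider primitive facet normals, assuming that the sum or image is full-dimensional. If a homomorphic image merges groups of sizes $n_1,\dots,n_k$, then the largest possible $i$th coefficient is exactly $\prod_{j\ne i}n_j$. For sums, the largest coefficient lies between the $n$th Fibonacci number and $2^{n-1}$.

We know of no earlier superexponential lower bound for either facet problem. Sums of arbitrary polytopes were studied by Gritzmann and Sturmfels (1993) and by Adiprasito and Sanyal (2016). The former bound the number of faces in terms of edge directions. With $O(n^2)$ directions, as for linear images of polymatroids on $n$ elements, there are at most $n^{(1+o(1))n}$ facets. Our example has to go beyond such polytopes. The related problem of intersecting two submodular flow systems was studied by Abdi, Cornuéjols and Zambelli (2023).

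Several ingredients have precedents. Itai (1978) encoded linear equations by flows with equality constraints, so large coefficients in themselves are to be expected. Geometrically growing capacities appear in the bad networks of Zadeh (1973). We multiply the number of faces by repeated folding, as Montúfar, Pascanu, Cho and Bengio (2014) multiply the linear regions of a neural network. Our fold is the sorting of a vector, obtained from the linear program for quantiles (see Koenker and Bassett (1978)). The point of the construction is to let one summand sort while the other makes a free choice in almost every coordinate, so that the two counts multiply.

Chapter II counts facets, and Chapter III treats coefficients.

### 2. Notation and tools

We write $[r]=\{1,\dots,r\}$ and $x(X)=\sum_{e\in X}x(e)$. The characteristic vector of $X$ is $\chi_X$. The segment joining $-g$ and $g$ is denoted by $\langle g\rangle$, and the direct sum (Cartesian product) by $\oplus$.

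Let $G=(V,E)$ be a digraph and $b$ a crossing submodular function on the subsets of $V$. A *submodular flow polyhedron* consists of the vectors $x\in\mathbb R^E$ that obey given lower and upper bounds and have net inflow at most $b(X)$ into each $X\subseteq V$. For a partition $\{S_1,\dots,S_k\}$ of $E$, put $\varphi(x)=(x(S_1),\dots,x(S_k))$. Then $\varphi(Q)$ is a *homomorphic image* of $Q$.

Faces are non-empty, and facets are maximal proper faces. We denote by $Q_a$ the face of $Q$ maximizing $ax$. Thus
$$(Q+Q')_a=Q_a+Q'_a .$$
In particular, if $\langle g\rangle$ is a summand of $Q$ and $ag=0$, then $Q_a$ contains a translate of $\langle g\rangle$. Recall also that a face of a polytope has no more facets than the polytope itself.

We need the following facts on integral generalized polymatroids, or *g-polymatroids* (FT, Section III.1). They are closed under sums, direct sums and intersections with integral boxes. They include $\{0\}$, the whole space $\mathbb R^S$, the hyperplane $x(S)=0$, and every segment with integral ends that is parallel to some $\chi_u$ or $\chi_u-\chi_v$.

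Call a non-empty bounded intersection of two integral g-polymatroids a *g-intersection*. A direct sum of g-intersections is a g-intersection. Every g-intersection, and in particular every intersection of two integral polymatroids, is a submodular flow polyhedron on the same coordinates (FT, Proposition V.4.1).

**Proposition 2.1.** *Let $Q\subseteq\mathbb R^S$ be a g-intersection. There is an intersection $\widetilde Q$ of two integral polymatroids on $|S|+1$ elements whose face maximizing the sum of the coordinates is a translate of $\{(x,-x(S)):x\in Q\}$.*

**Proof.** Intersect the two g-polymatroids with a bounded integral box containing $Q$. The map $x\mapsto(x,-x(S))$ takes them to base polyhedra of finite integer-valued submodular functions $b_1,b_2$ that vanish on the ground set (FT, Proposition III.1.9). For a large integer $K$, both $b_i(X)+K|X|$ are polymatroid functions. Their base polyhedra are the previous ones translated by $(K,\dots,K)$. These two base polyhedra meet, so their intersection is the required face. $\square$

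Consequently $\widetilde Q_1+\widetilde Q_2$ has a face affinely isomorphic to $Q_1+Q_2$, and hence at least as many facets. The same holds for homomorphic images if the new element forms a class of its own.

**Proposition 2.2.** *A submodular flow polyhedron in $\mathbb R^n$ has at most $(2n+1)^n$ faces. Hence a homomorphic image has at most $(2n+1)^n$ facets, and a sum of two has at most $(2n+1)^{2n}$.*

**Proof.** For a face $F$ of $Q$, choose a maximal linearly independent set of constraint rows that are tight on $F$. Their sum $a$ satisfies $Q_a=F$, and its entries are integers between $-n$ and $n$. Every face of an image is the image of a face, and every face of a sum is a sum of two faces. $\square$

**Proposition 2.3.** *Let $P$ be a polytope and $\mathcal A$ a set of at least two pairwise linearly independent vectors. Suppose that, for each $a\in\mathcal A$, every linear function constant on $P_a$ is a multiple of $a$. Then the faces $P_a$ $(a\in\mathcal A)$ are distinct facets.*

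**Proof.** A linear function constant on $P$ is a multiple of two independent vectors, so it is zero. Thus $P$ is full-dimensional, and the affine hull of $P_a$ is a hyperplane with normal $a$. $\square$

## Chapter II. THE NUMBER OF FACETS

### 1. A polytope that sorts

Fix integers $r\ge2$ and $m\ge1$, and put $w_\ell=(2r)^{\ell-1}$. We write a vector on $[m+1]\times[r]$ as $x=(x_1,\dots,x_{m+1})$, with *layers* $x_\ell\in\mathbb R^r$. Let $R$ consist of those $x$ for which there are numbers $y_\ell(j,k)$, where $\ell\in[m]$ and $j,k\in[r]$, such that

$$x_\ell(j)=\sum_k y_\ell(j,k),\qquad x_{\ell+1}(k)=-\sum_j y_\ell(j,k), \tag{1.1}$$

$$-(2j-1)w_\ell\le y_\ell(j,k)\le(2r-2j+1)w_\ell, \tag{1.2}$$

$$-1\le x_1(j)\le1. \tag{1.3}$$

**Proposition 1.1.** *$R$ is a g-intersection.*

**Proof.** The set $R$ is bounded and contains $0$. For a fixed $\ell$, the pairs $(x_\ell,x_{\ell+1})$ allowed by (1.1) and (1.2) form a sum of segments parallel to the vectors $\chi_{(\ell,j)}-\chi_{(\ell+1,k)}$. This is an integral g-polymatroid. The conditions with odd $\ell$ involve disjoint sets of coordinates, so together they define an integral g-polymatroid. So do the conditions with even $\ell$ together with (1.3). $\square$

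Call an objective vector $a$ *good* if the projection of $R_a$ to the last layer has dimension $r$.

**Proposition 1.2.** *Let $u_1,\dots,u_m\in\mathbb R^r$ each have strictly increasing components. Let $v_1=0$, and let $v_{\ell+1}$ be a rearrangement of $u_\ell$ for $\ell\in[m]$. Then the vector $a$ given by*
$$a_\ell=u_\ell+v_\ell\quad(\ell\in[m]),\qquad a_{m+1}=v_{m+1}$$
*is good.*

**Proof.** Let $\sigma_\ell$ be the permutation with $v_{\ell+1}(\sigma_\ell(j))=u_\ell(j)$. By (1.1),
$$ax=\sum_{\ell=1}^m(u_\ell x_\ell+v_{\ell+1}x_{\ell+1})=\sum_{\ell,j,k}\bigl(u_\ell(j)-v_{\ell+1}(k)\bigr)\,y_\ell(j,k).$$
Fix $\ell$ and $j$. The coefficient of $y_\ell(j,k)$ is positive for $j-1$ values of $k$, negative for $r-j$ values, and zero for $k=\sigma_\ell(j)$. Set the variables with positive coefficients to their upper bounds and those with negative coefficients to their lower bounds. Any feasible completion of this assignment is optimal. For the given $\ell$ and $j$, the values assigned so far have sum
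$$\bigl((j-1)(2r-2j+1)-(r-j)(2j-1)\bigr)w_\ell=(2j-1-r)w_\ell .$$

Choose any $x_1\in[-1,1]^r$. For $\ell=1,\dots,m$ in turn, put
$$y_\ell(j,\sigma_\ell(j))=x_\ell(j)+(r-2j+1)w_\ell \tag{1.4}$$
and define $x_{\ell+1}$ by the second equation of (1.1). The first equation holds by the calculation above.

The interval in (1.2) has midpoint $(r-2j+1)w_\ell$ and half-length $rw_\ell$. So (1.2) holds provided that $\|x_\ell\|_\infty\le rw_\ell$. This is true for $\ell=1$. If it is true for $\ell$, then all $|y_\ell(j,k)|\le2rw_\ell$, and so $\|x_{\ell+1}\|_\infty\le2r^2w_\ell=rw_{\ell+1}$.

Thus every $x_1\in[-1,1]^r$ extends to a point of $R_a$. By (1.1) and (1.4), the sum $x_{\ell+1}(\sigma_\ell(j))+x_\ell(j)$ does not depend on $x_1$. Therefore $x_{m+1}$ ranges over a translate of $[-1,1]^r$. $\square$

Put $M=r+2$. The next result gives many good vectors that differ only in the last layer. It also leaves $r$ choices in each of the other coordinates.

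**Proposition 1.3.** *For every function $\eta:[m]\times[r]\to[r]$ there are at least $(r!)^m$ good vectors $a$ with*
$$a_\ell(j)=jM^\ell+\eta(\ell,j)\qquad(\ell\in[m],\ j\in[r]). \tag{1.5}$$

**Proof.** Choose any permutations $\sigma_1,\dots,\sigma_m$ of $[r]$. Starting from $v_1=0$, define
$$u_\ell=a_\ell-v_\ell,\qquad v_{\ell+1}(\sigma_\ell(j))=u_\ell(j),$$
and finally put $a_{m+1}=v_{m+1}$.

We show by induction that $0\le v_\ell(j)\le M^\ell-r$ for all $j$. This is clear for $\ell=1$. If it holds for $\ell$, then
$$0<u_\ell(j)\le rM^\ell+r\le M^{\ell+1}-r,$$
so it holds for $\ell+1$. It follows that
$$u_\ell(j+1)-u_\ell(j)\ge M^\ell-(r-1)-(M^\ell-r)=1 .$$
By Proposition 1.2, $a$ is good.

Sorting $v_{\ell+1}$ recovers $u_\ell$ and $\sigma_\ell$, and then $v_\ell=a_\ell-u_\ell$. Hence $a$ determines all the permutations, and the $(r!)^m$ vectors are distinct. $\square$

### 2. Sums

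We take $m$ copies of $R$ and use a second summand to enforce (1.5). The auxiliary coordinates needed for this are shared among the copies, so they form only a small part of the ground set.

Let
$$A=\{jM^\ell:\ 1\le j<M,\ 0\le\ell\le m\}.$$
Then $|A|=(r+1)(m+1)$. Every $s\in A-\{1\}$ is a sum of two smaller members of $A$, possibly equal. Indeed, $jM^\ell=(j-1)M^\ell+M^\ell$ for $j\ge2$, and $M^\ell=(M-1)M^{\ell-1}+M^{\ell-1}$ for $\ell\ge1$. Fix such a representation $s=s'+s''$.

The ground set $E$ consists of three kinds of elements.

(a) The elements $(i,\ell,j)\in[m]\times[m+1]\times[r]$, where $i$ names a copy of $R$. Such an element is *inner* if $\ell\le m$ and *outer* if $\ell=m+1$.

(b) An element $z_s$ for each $s\in A$. These form the set $Z$.

(c) Three elements $t_s,t'_s,t''_s$ for each $s\in A-\{1\}$, with respective *values* $s,s',s''$. These form the set $T$. The value of $t\in T$ is denoted by $\nu(t)$.

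We have
$$|E|=m(m+1)r+4|A|-3<(r+1)(m+1)(m+4). \tag{2.1}$$

Let $Q_1$ be the direct sum of the $m$ copies of $R$, the point $0\in\mathbb R^Z$, and the segments
$$\langle\chi_{t'_s}+\chi_{t''_s}-\chi_{t_s}\rangle\qquad(s\in A-\{1\}). \tag{2.2}$$
Let $Q_2\subseteq\mathbb R^E$ be the sum of the segments
$$\langle\chi_t-\chi_{z_{\nu(t)}}\rangle\qquad(t\in T), \tag{2.3}$$
$$\langle\chi_e-\chi_{z_{jM^\ell}}-\chi_{z_s}\rangle\qquad(e=(i,\ell,j)\text{ inner},\ s\in[r]). \tag{2.4}$$

**Proposition 2.1.** *$Q_1$ and $Q_2$ are g-intersections.*

**Proof.** The segment (2.2) is cut out of $[-1,1]^3$ by the two equations $x(t_s)+x(t'_s)=0$ and $x(t_s)+x(t''_s)=0$. So it is a g-intersection, and by Proposition 1.1 so is $Q_1$.

Put $H=\{z_s:s\in A,\ s\ge M\}$. For $z_s\in H$, let $K_s$ consist of the elements of $T$ of value $s$ and the inner elements $(i,\ell,j)$ with $jM^\ell=s$. These sets are disjoint, so
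$$L=\{x\in\mathbb R^E:\ x(z_s)+x(K_s)=0\text{ for all }z_s\in H\}$$
is an integral g-polymatroid. It contains all the segments (2.3) and (2.4).

Deleting the coordinates in $H$ turns each of these segments into one of the form $\langle\chi_u\rangle$ or $\langle\chi_u-\chi_v\rangle$. Hence the projection $Q'$ of $Q_2$ to $E-H$ is an integral g-polymatroid. This projection is injective on $L$, so $Q_2=L\cap(Q'\oplus\mathbb R^H)$. $\square$

**Proposition 2.2.** *$Q_1+Q_2$ has at least $(r^r\,r!)^{m^2}$ facets.*

**Proof.** Define $a(z_s)=s$ on $Z$ and $a(t)=\nu(t)$ on $T$. On each copy of $R$, independently choose a function $\eta$ and one of the good vectors of Proposition 1.3. This gives $\bigl(r^{mr}(r!)^m\bigr)^m$ distinct vectors $a$. They are pairwise linearly independent because $a(z_1)=1$.

Fix one of them, and let the linear function $c$ be constant on $(Q_1+Q_2)_a$. Then $c$ is constant on both $(Q_1)_a$ and $(Q_2)_a$. After subtracting a multiple of $a$, we may assume that $c(z_1)=0$. By Proposition I.2.3 it suffices to prove that $c=0$.

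The segments (2.2) and (2.3) are orthogonal to $a$, and hence to $c$. Thus $c(t)=c(z_{\nu(t)})$ and $c(z_s)=c(z_{s'})+c(z_{s''})$. By induction on $s$, the function $c$ vanishes on $Z\cup T$.

For an inner element $e$, equation (1.5) shows that one of the segments (2.4) belonging to $e$ is orthogonal to $a$. It is then orthogonal to $c$, which gives $c(e)=0$.

So $c$ is supported on the outer elements. Since $a$ is good on each copy of $R$, the projection of $(Q_1)_a$ to the outer elements is full-dimensional. As $c$ is constant on this projection, $c=0$. $\square$

**Theorem 2.3.** *There is a constant $C$ such that, for all sufficiently large $n$, the maximum number $f(n)$ of facets of a sum of two submodular flow polyhedra in $\mathbb R^n$ satisfies*
$$\Bigl(\frac{n}{C\log^2n}\Bigr)^{2n}\le f(n)\le(2n+1)^{2n}.$$
*The lower bound holds even if each summand is required to be the intersection of two integral polymatroids.*

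**Proof.** The upper bound is Proposition I.2.2. For the lower bound take
$$m=\lceil\log n\rceil,\qquad r=\Bigl\lfloor\frac{n}{(m+1)(m+4)}\Bigr\rfloor-1 .$$
By (2.1), $|E|+1\le n$. Apply Proposition I.2.1 to $Q_1$ and $Q_2$, and take direct sums with a unit cube to reach exactly $n$ coordinates. We obtain two polymatroid intersections whose sum has at least
$$(r^r\,r!)^{m^2}\ge(r^2/3)^{m^2r}$$
facets. Here $r=\Theta(n/\log^2n)$, and
$$m^2r\ge n(1-5/m)-2m^2=n-O(n/\log n).$$
Since $n^{O(n/\log n)}=2^{O(n)}$, the number of facets is at least $r^{2n}2^{-O(n)}$. $\square$

**Remark.** The theorem concerns the length of a description in the original variables. It implies no computational hardness, since a linear function can be optimized over the two summands separately.

### 3. Homomorphic images

For homomorphic images a part of the construction suffices.

**Theorem 3.1.** *There is a constant $C$ such that, for all sufficiently large $n$, the maximum number $h(n)$ of facets of a homomorphic image of a submodular flow polyhedron $Q\subseteq\mathbb R^n$ satisfies*
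$$\Bigl(\frac{n}{C\log n}\Bigr)^{n}\le h(n)\le(2n+1)^{n}.$$
*The lower bound holds even if $Q$ is required to be the intersection of two integral polymatroids.*

**Proof.** The upper bound is Proposition I.2.2. Put $r=\lfloor n/\log n\rfloor$. Define $Z$ and $T$ as in Section 2, but with $A=[r]$, $s'=s-1$ and $s''=1$. Add a set $X$ of $n-4r+2$ further elements, making $n-1$ in all.

Let $D$ be the sum of the segments (2.2). Let $Y$ be the sum of the segments $\langle\chi_e-\chi_{z_s}\rangle$ for $e\in X$ and $s\in[r]$. Then $Y$ is a g-polymatroid, and $D$ and $Y$ use disjoint sets of coordinates. So $D+Y$ is a g-intersection.

Let $\varphi$ merge each $z_s$ with the elements of $T$ of value $s$, and keep the name $z_s$ for this class. Then $\varphi(D+Y)$ is the sum of the segments
$$\langle\chi_{z_{s-1}}+\chi_{z_1}-\chi_{z_s}\rangle\quad(2\le s\le r),\qquad\langle\chi_e-\chi_{z_s}\rangle\quad(e\in X,\ s\in[r]).$$
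Take any $a$ with $a(z_s)=s$ for all $s$ and $a(e)\in[r]$ for all $e\in X$. A linear function $c$ constant on the face maximizing $a$ satisfies $c(z_s)=s\,c(z_1)$ and $c(e)=c(z_{a(e)})$. So $c$ is a multiple of $a$.

By Proposition I.2.3 there are at least $r^{n-4r+2}=r^n2^{-O(n)}$ facets. Proposition I.2.1 turns the example into a polymatroid intersection on $n$ elements. $\square$

Adding a box to a submodular flow polyhedron gives a submodular flow polyhedron (FT, Proposition V.5.4). This fails badly if the box is replaced by a g-polymatroid.

**Corollary 3.2.** *The sum of a g-intersection and a g-polymatroid in $\mathbb R^n$ can have $n^{(1-o(1))n}$ facets.*

**Proof.** Add the segments (2.3) to $Y$, obtaining a g-polymatroid $Y'$. Extend each vector $a$ above by $a(t)=\nu(t)$ for $t\in T$. The same argument shows that these vectors define distinct facets of $D+Y'$. $\square$

## Chapter III. THE SIZE OF COEFFICIENTS

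### 1. Upper bounds

An integer vector is *primitive* if its entries have greatest common divisor one.

Let $F$ be a face of a submodular flow polyhedron. The linear space parallel to $F$ is the circulation space of a digraph obtained by identifying nodes and deleting edges, with deleted edges carrying zero (FT, Section VI.4). Fundamental circuits therefore give a totally unimodular matrix whose columns form a basis of this space. We call it a *basis matrix* of $F$. Chervet, Grappe and Robert (2021) prove the existence of such matrices for all box-TDI polyhedra.

We also use the following observation. If a primitive vector $a\in\mathbb Z^k$ is orthogonal to the columns of an integer $k\times(k-1)$ matrix of rank $k-1$, then $|a(i)|$ is at most the absolute value of the minor omitting row $i$.

**Proposition 1.1.** *Let $Q,Q_1,Q_2\subseteq\mathbb R^n$ be submodular flow polyhedra.*

(a) *Suppose that $\varphi$ has classes of sizes $n_1,\dots,n_k$ and that $\varphi(Q)$ is full-dimensional. Then every primitive facet normal $a$ of $\varphi(Q)$ satisfies $|a(i)|\le\prod_{j\ne i}n_j$.*

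(b) *If $Q_1+Q_2$ is full-dimensional, then every primitive facet normal $a$ of it satisfies $\|a\|_\infty\le\binom{n-1}{\lfloor(n-1)/2\rfloor}$.*

**Proof.** (a) Write the facet as $\varphi(F)$, where $F$ is a face of $Q$. Choose $k-1$ columns of a basis matrix of $F$ whose images are independent. Row $j$ of the image matrix is a sum of $n_j$ rows of a totally unimodular matrix. By multilinearity, the minor omitting row $i$ is a sum of $\prod_{j\ne i}n_j$ terms equal to $0$ or $\pm1$.

(b) Write the facet as $F_1+F_2$. Choose $n-1$ independent columns from basis matrices of the two faces, say $p$ from the first. Laplace expansion along these $p$ columns expresses each maximal minor as a sum of $\binom{n-1}{p}$ terms equal to $0$ or $\pm1$. $\square$

### 2. Examples

**Proposition 2.1.** *Let $S_1,\dots,S_k$ partition $E$, and let $e_i\in S_i$. There is a full-dimensional integral submodular flow polytope $Q\subseteq\mathbb R^E$ with the following property. Whenever $a$ is orthogonal to all the vectors*
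$$\chi_{S_i}-\chi_{e_{i+1}}\qquad(1\le i<k), \tag{2.1}$$
*all these vectors are parallel to $Q_a$.*

**Proof.** Take nodes $o,v_1,\dots,v_{k+1}$, and let $e_i$ be an edge from $o$ to $v_i$. Let the other elements of $S_i$ form a directed path from $v_i$ to $v_{i+1}$, identifying these two nodes if $|S_i|=1$. The vectors (2.1) form a basis of the circulation space of this digraph.

Let $P$ be the polytope of circulations with values in $[-1,1]$, and put $Q=P+[0,1]^E$. This is an integral submodular flow polytope (FT, Proposition V.5.4). For $a$ as in the statement, $Q_a$ contains a translate of $P$. $\square$

**Theorem 2.2.** *The bound in Proposition 1.1(a) is attained for all class sizes and every $i$. In particular, the largest coefficient for full-dimensional homomorphic images of submodular flow polyhedra in $\mathbb R^n$ is at most $3^{(n-1)/3}$, with equality if $n\equiv1\pmod3$.*

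**Proof.** We may assume $i=k$. Take $Q$ from Proposition 2.1. The images of the vectors (2.1) are $n_j\chi_j-\chi_{j+1}$ for $j<k$. They are independent and orthogonal to the primitive vector
$$(1,\ n_1,\ n_1n_2,\ \dots,\ n_1\cdots n_{k-1}).$$
This vector is therefore a facet normal of $\varphi(Q)$. The last statement follows because $q\le3^{q/3}$ for every positive integer $q$, with equality for $q=3$. $\square$

**Theorem 2.3.** *For $n\ge2$, the Fibonacci vector $(1,1,2,3,5,\dots)\in\mathbb Z^n$ is a facet normal of a full-dimensional sum of two integral submodular flow polytopes.*

**Proof.** Apply Proposition 2.1 to the two partitions
$$\{1,2\},\{3,4\},\dots\qquad\text{and}\qquad\{1\},\{2,3\},\{4,5\},\dots$$
of $[n]$, where the last class may be a singleton. Let $e_i$ be the least element of its class. Together the vectors (2.1) are $\chi_1-\chi_2$ and $\chi_j+\chi_{j+1}-\chi_{j+2}$ for $1\le j\le n-2$. These $n-1$ vectors are independent and orthogonal to the Fibonacci vector. $\square$

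**Remark.** Two questions remain open. For sums, the exponential growth rate of the largest coefficient lies between $(1+\sqrt5)/2$ and $2$, and we have not determined it. For the sum of a submodular flow polyhedron and a g-polymatroid, the maximum number of facets lies between $n^{(1-o(1))n}$ and $n^{(2+o(1))n}$.
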